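\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[T1]{fontenc}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dH}{d_{\mathrm{H}}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sd}{sd}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Sharp Convergence Rates in Hilbert's Projective Metric\\for Computing Augustin Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider Augustin's fixed-point iteration for the order-$\alpha$ Augustin information on an alphabet of size $d$.
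Tsai, Wang, Cheng, and Li (arXiv:2409.02640) showed that $t$ iterations multiply the error in Hilbert's projective metric by at most $(2\abs{1-\alpha})^t$.
This gives linear convergence when $\abs{1-\alpha}<1/2$, and their experiments suggested the range $\alpha\in(0,1)\cup(1,2)$.
We prove linear convergence on this whole range, uniformly over all problem instances, and we determine the worst-case rate.
For initial errors at most one, it equals $\abs{1-\alpha}^t\sum_{j=0}^{d-2}\binom{t}{j}$, up to a factor $e^{O(d)}$ that does not depend on $t$.
The worst-case number of iterations needed to reduce any initial error by a factor $\varepsilon$ is $\Theta(d+\log(1/\varepsilon))$ for $\alpha\in(0,1/2]\cup[3/2,2)$, and is infinite for $\alpha\geq2$.
On each fixed instance the error is $O(\abs{1-\alpha}^t)$.
For every $\alpha>1$, we also show that a relaxed iteration converges globally with an asymptotic factor below the factor $1-1/\alpha$ of Chu, Tseng, and Li (arXiv:2502.06399).
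\end{abstract}

\section{Introduction}\label{sec:introduction}

Let $d\geq2$, let $\Delta([d])$ be the probability simplex on $[d]\coloneqq\{1,\ldots,d\}$, and let $P$ be a probability distribution on $\Delta([d])$.
The Augustin information of order $\alpha\in(0,1)\cup(1,\infty)$ is the optimal value of
\begin{equation}\label{eq:problem}
\min_{x\in\Delta([d])} f(x),\qquad
f(x)\coloneqq\E_{p\sim P}\left[\frac{1}{\alpha-1}\log\langle p^\alpha,x^{1-\alpha}\rangle\right].
\end{equation}
The quantity inside the expectation is the R\'enyi divergence of $p$ from $x$.
The Augustin information governs error exponents and cutoff rates in channel coding \cite{Augustin1978,Csiszar1995,Nakiboglu2019}.
The minimizer $x^\star$ is also the vector of equilibrium prices of a Fisher market with constant elasticity of substitution $\alpha$ \cite{Chu2025}.

No formula for $x^\star$ is available in general.
Augustin \cite{Augustin1978} approached it by the iteration
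\begin{equation}\label{eq:iteration}
x_{t+1}=T_\alpha(x_t),\qquad
T_\alpha(x)\coloneqq\E_{p\sim P}[T_{\alpha,p}(x)],\qquad
T_{\alpha,p}(x)\coloneqq\frac{p^\alpha\odot x^{1-\alpha}}{\langle p^\alpha,x^{1-\alpha}\rangle}.
\end{equation}
Put $\gamma\coloneqq\abs{1-\alpha}$.
Tsai et al.\ \cite{Tsai2024} proved that, in Hilbert's projective metric $\dH$,
\begin{equation}\label{eq:old}
\dH(x_t,x^\star)\leq 2^t\gamma^t\,\dH(x_0,x^\star).
\end{equation}
This bound controls the relative error of every entry, however small the entry is, and its factor does not depend on $P$.
It yields convergence only for $\gamma<1/2$.
Tsai et al.\ observed linear convergence numerically for $\gamma<1$ and left the extension open.

We settle this question and identify what should replace the factor $2^t$ in \eqref{eq:old}.
It is the truncated binomial sum
\[
S_d(t)\coloneqq\sum_{j=0}^{d-2}\binom{t}{j},
\]
which equals $2^t$ for $t\leq d-2$ and grows only polynomially afterwards.
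Our results are as follows.

\begin{itemize}
\item For every $\alpha\in(0,1)\cup(1,2)$, the error of Augustin's iteration is $O(S_d(t)\gamma^t)$, with a constant that depends only on $\alpha$, $d$, and the initial error (Theorem~\ref{thm:upper}).
The factor $S_d(t)\gamma^t$ is also a lower bound for every $d$ and $t$, and the iteration can fail to converge for every $\alpha\geq2$ (Theorem~\ref{thm:lower}).

\item For the orders in $(0,2)$ at which \eqref{eq:old} gives no convergence, the worst-case iteration complexity is $\Theta(d+\log(1/\varepsilon))$ (Corollary~\ref{cor:complexity}).
Thus the range found by Tsai et al.\ is exactly the range in which the complexity is free of the dimension.

\item On a fixed instance, the error is $O(\gamma^t)$, with an explicit constant inversely proportional to the smallest entry of $x^\star$.
For every $\alpha>1$, a relaxed iteration converges globally with an asymptotic factor below $1-1/\alpha$; for $\alpha<3$ this factor is $(\alpha-1)/(\alpha+1)$ (Theorem~\ref{thm:fixed}).
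\end{itemize}

\paragraph{Notations}
Powers, exponentials, logarithms, and quotients of vectors are entry-wise, as is the product $\odot$.
The entries of a vector $u$ are $u(i)$, and $\osc(u)\coloneqq\max_iu(i)-\min_iu(i)$.
The standard basis vectors are $\mathbf{e}_i$, the relative interior is $\ri$, and $\log_+a\coloneqq\max\{0,\log a\}$.
The Kullback--Leibler divergence is $\KL(x\|y)\coloneqq\langle x,\log(x/y)\rangle$.
The letter $C$ denotes a constant at least $1$ that depends only on $\alpha$ and may change from line to line.

\section{Related Work}\label{sec:related}

For $\alpha\in(0,1)$, convergence of Augustin's iteration without a rate is proved in \cite{Karakos2008,Nakiboglu2019}.
Chu, Tseng, and Li \cite{Chu2025} noticed that, for these orders, the iteration is a market dynamic for which Cheung, Cole, and Tao \cite{Cheung2018} had shown that a potential converges at the rate $O(\gamma^t)$.
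Chu and Li \cite{Chu2026} obtain the same rate for $f(x_t)-f(x^\star)$ within a general mirror-descent framework.
These error measures are averages over the entries.
Converting them directly to $\dH$ costs a square root and a factor depending on the smallest entry of $x^\star$, so it gives neither the rate $\gamma^t$ nor a bound uniform in $P$.
For $\alpha>1$, the only published guarantee for \eqref{eq:iteration} that we know is \eqref{eq:old}.

Among other algorithms, Riemannian gradient descent has an $O(1/t)$ rate for all orders \cite{Wang2024}.
Chu, Tseng, and Li \cite{Chu2025} study the update $x_{t+1}\propto x_t^{1-\eta}\odot T_\alpha(x_t)^\eta$ with $\eta=1/\alpha$.
They prove the rate $O(\abs{1-1/\alpha}^t)$ in Thompson's metric for all $\alpha>1/2$, uniformly over instances and also in the quantum setting.
Their update can fail for $\alpha\leq1/2$, where Theorem~\ref{thm:upper} still applies.
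Their factor is larger than $\gamma$ when $\alpha<1$.
It is smaller than $\gamma$ when $\alpha>1$, which is why we consider other values of $\eta$ in Section~\ref{sec:fixed}.
Relaxation of this geometric kind is familiar from Sinkhorn's algorithm \cite{Thibault2017,Lehmann2020}.

\section{Preliminaries}\label{sec:preliminaries}

Hilbert's projective metric between two entry-wise positive vectors is
\[
\dH(x,y)\coloneqq\osc(\log(x/y)).
\]
It is invariant under rescaling of either argument and is a metric on $\ri\Delta([d])$ \cite{Lemmens2012}.
If $x,y\in\ri\Delta([d])$, then $0$ lies between the smallest and largest entries of $\log(x/y)$, so
\begin{equation}\label{eq:sup}
\norm{\log(x/y)}_\infty\leq\dH(x,y)\leq2\norm{\log(x/y)}_\infty.
\end{equation}

We assume throughout that $\E[p]$ and $x_0$ lie in $\ri\Delta([d])$.
The first assumption loses nothing, since an entry that vanishes in $\E[p]$ also vanishes in $x^\star$ and in $x_1,x_2,\ldots$.

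\begin{lemma}[{\cite[Lemma~13]{Nakiboglu2019}; \cite{Cheng2021} for general $P$}]\label{lem:minimizer}
Problem \eqref{eq:problem} has exactly one minimizer $x^\star$.
It lies in $\ri\Delta([d])$ and satisfies $T_\alpha(x^\star)=x^\star$.
\end{lemma}

Conversely, a fixed point of $T_\alpha$ in $\ri\Delta([d])$ is the minimizer, because $f$ is convex and $T_\alpha(x)=x\odot(-\nabla f(x))$.

We often use the function $\phi(a)\coloneqq e^a-1-a$.
For all real $a$,
\begin{equation}\label{eq:phi}
\phi(a)\geq\frac{a^2}{2+\abs{a}},\qquad
\abs{a}\leq\phi(a)+\sqrt{2\phi(a)},\qquad
\max\{\abs{a},e^a/2\}\leq1+\phi(a).
\end{equation}
The first inequality is clear for $a\geq0$.
For $a=-b<0$ it reads $(2+b)e^{-b}\geq2-b$, which follows by differentiation.
The second follows from the first, and the third from $e^a\geq\max\{0,2a\}$.
We also have $\phi(a)\leq a^2$ for $\abs{a}\leq1$.

\section{Worst-Case Rate of Augustin's Fixed-Point Iteration}\label{sec:worst}

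This section gives upper and lower bounds on the error that are uniform in $P$.

\subsection{The Iteration in Logarithmic Coordinates}

Put $s\coloneqq1-\alpha$, so that $\gamma=\abs{s}$.
Draw $p\sim P$, and then draw an index $I$ from the distribution $T_{\alpha,p}(x^\star)$.
By Lemma~\ref{lem:minimizer}, $I$ has distribution $x^\star$.
Inside an expectation, a vector $u$ stands for the random variable $u(I)$, and $\sd(u)$ is the standard deviation of that variable.
Define
\[
c(u)\coloneqq\E[e^{su}\mid p],\qquad
F(u)(i)\coloneqq su(i)+\log\E[1/c(u)\mid I=i].
\]
For $x=x^\star\odot e^u$ we have $T_{\alpha,p}(x)=T_{\alpha,p}(x^\star)\odot e^{su}/c(u)$.
Therefore
\begin{equation}\label{eq:normal}
\begin{gathered}
T_\alpha(x)=x^\star\odot e^{F(u)},\qquad
\norm{F(u)}_\infty\leq\gamma\osc(u),\\
f(x)-f(x^\star)=-s^{-1}\E\log c(u).
\end{gathered}
\end{equation}
With $u_t\coloneqq\log(x_t/x^\star)$, Augustin's iteration becomes $u_{t+1}=F(u_t)$.
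We write
\[
R_t\coloneqq\dH(x_t,x^\star)=\osc(u_t).
\]

\subsection{Linear Rate Guarantee}

Our main result is the following theorem, proved in Section~\ref{sec:proof_upper}.

\begin{theorem}\label{thm:upper}
For each $\alpha\in(0,1)\cup(1,2)$ there are constants $B\geq1$ and $\rho\in(0,1)$, depending only on $\alpha$, such that Augustin's iteration satisfies, for all $d$, $P$, $x_0$, and $t\geq0$,
\begin{align}
\dH(x_t,x^\star)&\leq B^d\rho^t\,\dH(x_0,x^\star),\label{eq:coarse}\\
\dH(x_t,x^\star)&\leq B^d(1+R_0)^B\,S_d(t)\,\gamma^t\,\dH(x_0,x^\star).\label{eq:sharp}
\end{align}
\end{theorem}

The next theorem, proved in Section~\ref{sec:proof_lower}, shows that neither the dependence on $t$ in \eqref{eq:sharp} nor the range of $\alpha$ can be improved.
Let $\Lambda_\alpha(d,t)$ be the supremum of $R_t/R_0$ over all $P$ and all $x_0$ with $0<R_0\leq1$.

\begin{theorem}\label{thm:lower}
For all $\alpha\in(0,1)\cup(1,\infty)$, $d\geq2$, and $t\geq0$, we have $\Lambda_\alpha(d,t)\geq S_d(t)\gamma^t$.
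Moreover, if $P$ is a point mass, then $R_t=\gamma^tR_0$.
In that case the iterates do not converge to $x^\star$ when $\alpha\geq2$ and $x_0\neq x^\star$.
\end{theorem}

Let $N_\alpha(d,\varepsilon)$ be the least $N$ such that $R_t\leq\varepsilon R_0$ for all $t\geq N$, all $P$, and all $x_0$.

\begin{corollary}\label{cor:complexity}
If $0<\gamma<1$, then $S_d(t)\gamma^t\leq\Lambda_\alpha(d,t)\leq C^dS_d(t)\gamma^t$.
For $\varepsilon\in(0,1/2]$, with implied constants depending only on $\alpha$,
\[
N_\alpha(d,\varepsilon)=
\begin{cases}
\Theta(\log(1/\varepsilon)),&\alpha\in(1/2,1)\cup(1,3/2),\\
\Theta(d+\log(1/\varepsilon)),&\alpha\in(0,1/2]\cup[3/2,2),\\
\infty,&\alpha\geq2.
\end{cases}
\]
\end{corollary}

\begin{proof}
The first claim combines \eqref{eq:sharp} with Theorem~\ref{thm:lower}.
The upper bounds on $N_\alpha$ follow from \eqref{eq:old} and \eqref{eq:coarse}.
The bound $\Lambda_\alpha(d,t)\geq\gamma^t$ gives the logarithmic lower bounds and the last case.
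If $\gamma\geq1/2$, then $\Lambda_\alpha(d,d-2)\geq(2\gamma)^{d-2}\geq1$, so $N_\alpha(d,\varepsilon)\geq d-1$.
\end{proof}

\begin{remark}
By \eqref{eq:old} and Theorem~\ref{thm:lower}, $\Lambda_\alpha(d,t)=(2\gamma)^t$ for $t\leq d-2$.
For $1/2<\gamma<1$, the error can thus grow exponentially for $d-2$ iterations before it decays.
In particular, Theorem~\ref{thm:upper} cannot be obtained from a better Lipschitz constant for $T_\alpha$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof_upper}

A potential that averages over $I$ says little about entries at which $x^\star$ is tiny.
We therefore use one potential for each tail of the sorted vector $x^\star$, and treat the errors in the larger entries as an external input.
This follows the pattern of cascade arguments based on input-to-state stability \cite{Sontag1989}.
The three lemmas below are proved in Appendix~\ref{sec:omitted}.

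Relabel the alphabet so that $x^\star(1)\geq\cdots\geq x^\star(d)$.
For $k\in[d]$, let $\E_k$ denote expectation conditioned on $I\geq k$.
Put $\nu_k(i)\coloneqq\Pr(I=i\mid I\geq k)$ and $\norm{u}_{(k)}\coloneqq(\E_k[u^2])^{1/2}$.
Since $\nu_k$ is a non-increasing probability vector on $\{k,\ldots,d\}$ and $\sum_{j=k}^d2^{-(j-k+1)}<1$, there is an index $j\in\{k,\ldots,d\}$ such that
\begin{equation}\label{eq:block}
\nu_k(i)\geq2^{-(j-k+1)}\qquad\text{for all }k\leq i\leq j.
\end{equation}

Let $\theta\coloneqq\Pr(I\geq k\mid p)$.
It is almost surely positive given $I\geq k$, and we suppress its dependence on $k$.
Define
\begin{gather*}
h_k(u)\coloneqq\E_k[e^{su}\mid p],\qquad c_k(u)\coloneqq1-\theta+\theta h_k(u),\\
F_k(u)(i)\coloneqq su(i)+\log\E[1/c_k(u)\mid I=i],\qquad i\geq k.
\end{gather*}
Thus $c_k(u)$ and $F_k(u)$ are obtained from $c(u)$ and $F(u)$ by setting the first $k-1$ entries of $u$ to zero.
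It follows that, for $i\geq k$,
\begin{equation}\label{eq:input}
\max\left\{\left\lvert\log\frac{c(u)}{c_k(u)}\right\rvert,\ \abs{F(u)(i)-F_k(u)(i)}\right\}
\leq\gamma\max_{l<k}\abs{u(l)},
\end{equation}
where an empty maximum is zero.
The potentials are
\[
V_k(u)\coloneqq
\begin{cases}
\E_k[\phi(u)],&\alpha<1,\\[1ex]
\E_k\left[e^u-1+\dfrac{\log c_k(u)}{\gamma\theta}\right],&\alpha>1.
\end{cases}
\]
They depend only on $u(k),\ldots,u(d)$, and $V_k(0)=0$.

\begin{lemma}\label{lem:potential}
Let $0<\gamma<1$. For all $k\in[d]$ and all $u$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $V_k(u)\geq\E_k[\phi(u)]$.
\item $V_k(F_k(u))\leq\gamma V_k(u)$.
\item The function $\log(2+\sqrt{V_k})$ is $1$-Lipschitz for $\norm{\cdot}_\infty$.
\end{enumerate}
\end{lemma}

For $x=x^\star\odot e^u\in\Delta([d])$, the value $V_1(u)$ is $\KL(x^\star\|x)$ if $\alpha<1$ and $f(x)-f(x^\star)$ if $\alpha>1$.
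The case $k=1$, $\alpha<1$ of (ii) is essentially the mirror-descent inequality of \cite{Cheung2018,Chu2026}.

The next lemma is the main step.
It says that the tail follows the larger entries, with a loss that is independent of $P$ and of the size of the error.

\begin{lemma}\label{lem:tracking}
Let $0<\gamma<1$. There are $\rho\in(0,1)$ and $C$, depending only on $\alpha$, with the following property.
Suppose that $k\in[d]$, $A>0$, $\norm{u_0}_\infty\leq A$, and $\abs{u_t(i)}\leq A\rho^t$ for all $i<k$ and $t\geq0$.
Then $\E_k\abs{u_t}\leq CA\rho^t$ for all $t\geq0$.
\end{lemma}

The last lemma supplies the sharp rate near $x^\star$.
We include a parameter $\eta>0$ for later use and put $\lambda_\eta\coloneqq\max\{\abs{1-\eta},\abs{1-\eta\alpha}\}$, so that $\lambda_1=\gamma$.

\begin{lemma}\label{lem:local}
Let $\alpha\in(0,1)\cup(1,\infty)$ and $x^\star\odot e^u\in\Delta([d])$. Then
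\begin{enumerate}[label=(\roman*)]
\item $\sd((1-\eta)u+\eta F(u))\leq\lambda_\eta e^{\gamma\osc(u)}\sd(u)$;
\item $\norm{F_k(u)}_{(k)}\leq\gamma e^{\gamma\osc(u)}\norm{u}_{(k)}$ for all $k\in[d]$.
\end{enumerate}
\end{lemma}

\paragraph{Proof of \eqref{eq:coarse}.}
We may assume $R_0>0$.
Suppose that $A\geq R_0$ and that $\abs{u_t(i)}\leq A\rho^t$ for all $i<k$ and all $t$.
For $k=1$ this holds vacuously with $A=R_0$.
By \eqref{eq:sup}, Lemma~\ref{lem:tracking} applies.
With $j$ as in \eqref{eq:block}, it gives
\[
\abs{u_t(i)}\leq2^{j-k+1}CA\rho^t\leq(2C)^{j-k+1}A\rho^t\qquad\text{for all }i\leq j\text{ and all }t.
\]
Repeat with $j+1$ in place of $k$ until all entries are covered.
The exponents add up to $d$, so $\norm{u_t}_\infty\leq(2C)^d\rho^tR_0$.
Hence $R_t\leq B_1^d\rho^tR_0$ with $B_1\coloneqq4C$.

\paragraph{Proof of \eqref{eq:sharp}.}
Let $\tau\geq0$ be the least integer with $B_1^d\rho^\tau R_0\leq1-\rho$.
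Then
\begin{equation}\label{eq:tau}
\sum_{t\geq\tau}R_t\leq1,\qquad\tau\leq C\bigl(d+\log(1+R_0)\bigr).
\end{equation}
Write $w_n\coloneqq u_{\tau+n}$.

We first treat the two largest entries.
We have
\[
\sd(w_0)^2\leq\E[(w_0-w_0(1))^2]\leq d\,x^\star(2)R_\tau^2.
\]
Lemma~\ref{lem:local}(i) and \eqref{eq:tau} give $\sd(w_n)\leq e\gamma^n\sd(w_0)$.
Since $\E[e^{w_n}]=1$ and $\osc(w_n)\leq1$,
\[
0\leq-\E w_n=\log\E[e^{w_n-\E w_n}]\leq\E[\phi(w_n-\E w_n)]\leq\sd(w_n)^2\leq\sd(w_n).
\]
Thus $\E[w_n^2]\leq2\sd(w_n)^2$.
As $x^\star(1)\geq x^\star(2)$ and $\sqrt2\,e<4$, we obtain
\begin{equation}\label{eq:base}
\abs{w_n(i)}\leq4\sqrt d\,R_\tau\gamma^n\qquad\text{for }i=1,2.
\end{equation}

Now let $3\leq k\leq d$.
Suppose that $A\geq R_\tau$ and that $\abs{w_n(i)}\leq AS_{k-1}(n)\gamma^n$ for all $i<k$ and all $n$.
Since $S_2\equiv1$, \eqref{eq:base} gives this for $k=3$ with $A=4\sqrt d\,R_\tau$.
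By Lemma~\ref{lem:local}(ii) and \eqref{eq:input},
\[
\norm{w_{n+1}}_{(k)}\leq\gamma e^{R_{\tau+n}}\norm{w_n}_{(k)}+AS_{k-1}(n)\gamma^{n+1}.
\]
Unrolling this recursion, and using \eqref{eq:tau}, $\norm{w_0}_{(k)}\leq A$, and $\sum_{m<n}\binom ml=\binom n{l+1}$, we get
\[
\norm{w_n}_{(k)}\leq eA\Bigl(1+\sum_{m<n}S_{k-1}(m)\Bigr)\gamma^n=eAS_k(n)\gamma^n.
\]
With $j$ as in \eqref{eq:block}, it follows that $\abs{w_n(i)}\leq(2e)^{j-k+1}AS_j(n)\gamma^n$ for all $i\leq j$.
Repeating until all entries are covered yields
\[
R_{\tau+n}\leq8\sqrt d\,(2e)^dS_d(n)\gamma^nR_\tau.
\]
Since $R_t\leq B_1^dR_0$ for all $t\leq\tau$, we conclude that, for every $t\geq0$,
\[
R_t\leq8\sqrt d\,(2eB_1)^d\,\gamma^{-\tau}S_d(t)\gamma^tR_0.
\]
By \eqref{eq:tau}, $\gamma^{-\tau}\leq C^d(1+R_0)^C$.
A sufficiently large $B\geq B_1$ therefore gives both claims. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof_lower}

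If $P$ is a point mass, then $F(u)-su$ is a constant vector, so $R_t=\gamma^tR_0$.

For general $P$, let $x=x^\star\odot e^u$, $q\coloneqq T_{\alpha,p}(x)$, and $m\coloneqq T_\alpha(x)$.
Since $\partial q(i)/\partial u(j)=sq(i)(\mathbf{e}_i(j)-q(j))$, the Jacobian of $F$ is
\begin{equation}\label{eq:jacobian}
F'(u)=s(\Id-K),\qquad K(i,j)\coloneqq\frac{\E[q(i)q(j)]}{m(i)}.
\end{equation}
We construct instances for which $K$ is nearly a shift at $u=0$.

Fix $\xi\in(0,1)$.
Let $q_1\coloneqq\mathbf{e}_1$ and $q_j\coloneqq(1-\xi)\mathbf{e}_{j-1}+\xi\mathbf{e}_j$ for $2\leq j\leq d$.
Take probability weights $\pi_j\propto\xi^{2j}$ and put $y\coloneqq\sum_j\pi_jq_j\in\ri\Delta([d])$.
Let $P$ give mass $\pi_j$ to the probability vector $p_j\propto(q_j\odot y^{\alpha-1})^{1/\alpha}$.
Then $T_{\alpha,p_j}(y)=q_j$, so $y$ is a fixed point and $y=x^\star$.

At $u=0$, the $i$-th row of $K$ is the average of the vectors $q_j$ with weights proportional to $\pi_jq_j(i)$.
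Only $j=i$ and $j=i+1$ can contribute, and the ratio of the second weight to the first is at most $\xi$.
As $\xi\to0$, the matrix $K$ thus tends to the matrix $K_0$ given by $(K_0z)(i)=z(\max\{i-1,1\})$.

Let $z(i)\coloneqq1$ for even $i$ and $z(i)\coloneqq0$ for odd $i$.
Start from $x_0\propto x^\star\odot e^{\delta z}$, so that $R_0=\delta$.
The map $F$ fixes $0$ and is unchanged when a constant is added to its argument.
Letting $\delta\downarrow0$ and then $\xi\downarrow0$ gives
\[
\Lambda_\alpha(d,t)\geq\gamma^t\osc\bigl((\Id-K_0)^tz\bigr).
\]
By the binomial theorem,
\[
\bigl((\Id-K_0)^tz\bigr)(i)=(-1)^i\sum_{\substack{0\leq j\leq i-2\\ j\equiv i\ (\mathrm{mod}\ 2)}}\binom tj.
\]
The entries $i=d$ and $i=d-1$ differ by exactly $S_d(t)$. \qed

\section{Linear Rates on a Fixed Instance}\label{sec:fixed}

This section shows that the polynomial factor $S_d(t)$ disappears once the constant may depend on $\mu\coloneqq\min_ix^\star(i)$.

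\subsection{A Relaxed Iteration}

For $\eta>0$, consider
\begin{equation}\label{eq:relaxed}
x_{t+1}=\frac{x_t^{1-\eta}\odot T_\alpha(x_t)^\eta}{\langle x_t^{1-\eta},T_\alpha(x_t)^\eta\rangle}.
\end{equation}
This is Augustin's iteration for $\eta=1$ and the normalized iteration of \cite{Chu2025} for $\eta=1/\alpha$.
We keep the notation $u_t$ and $R_t$.
Now $u_{t+1}$ equals $(1-\eta)u_t+\eta F(u_t)$ up to an additive constant.

\subsection{Linear Rate Guarantee}

\begin{theorem}\label{thm:fixed}
The following hold for all $P$ and $x_0$.
\begin{enumerate}[label=(\roman*)]
\item If $\alpha\in(0,1)\cup(1,2)$, then Augustin's iteration satisfies, for all $t\geq0$,
\[
\dH(x_t,x^\star)\leq\frac{162}{\gamma(1-\gamma)^2\mu}\,\gamma^t\,\dH(x_0,x^\star).
\]
\item Let $\alpha>1$, $1/\alpha\leq\eta\leq2/(\alpha+1)$, and $\eta\gamma<1$.
Let $\tau\geq0$ be any integer with $(\eta\gamma)^\tau R_0\leq\mu\eta^2/(54\alpha^2)$.
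Then the iteration \eqref{eq:relaxed} satisfies
\[
\dH(x_t,x^\star)\leq(1-\eta)^{t-\tau}\qquad\text{for all }t\geq\tau.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
A point mass $P$ shows that the rate in (i) is optimal.
In (ii), every $\alpha>1$ admits some $\eta>1/\alpha$, and hence a factor smaller than the factor $1-1/\alpha$ of \cite{Chu2025}.
The price is the delay $\tau$, which depends logarithmically on $\mu$.
For $\alpha<3$, the classical balanced step $\eta=2/(\alpha+1)$ is admissible and gives the factor $(\alpha-1)/(\alpha+1)$.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:fixed}}

We use two further lemmas, also proved in Appendix~\ref{sec:omitted}.
The first is a global estimate for the relaxed iteration.
The second gives an explicit region in which the local rate holds.

\begin{lemma}\label{lem:descent}
If $\alpha>1$, $1/\alpha\leq\eta\leq1$, and $\eta\gamma\leq1$, then the iteration \eqref{eq:relaxed} satisfies
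\[
f(x_{t+1})-f(x^\star)\leq\eta\gamma\,(f(x_t)-f(x^\star)).
\]
\end{lemma}

\begin{lemma}\label{lem:basin}
Suppose that $\lambda_\eta<1$.
Put $\Gamma\coloneqq\max\{1,\gamma\}$ and $\varepsilon_0\coloneqq\mu(1-\lambda_\eta)^2/(54\Gamma^2)$.
If an iterate of \eqref{eq:relaxed} satisfies $\KL(x^\star\|x_\tau)\leq\varepsilon_0$, then
\[
R_{\tau+n}\leq\lambda_\eta^n\min\bigl\{1,\sqrt{2/\mu}\,R_\tau\bigr\}\qquad\text{for all }n\geq0.
\]
\end{lemma}

By \eqref{eq:sup}, $\KL(x^\star\|x)\leq\dH(x,x^\star)$ for $x\in\ri\Delta([d])$.
For $\alpha>1$, Jensen's inequality together with \eqref{eq:sup} and \eqref{eq:normal} gives
\begin{equation}\label{eq:sandwich}
\KL(x^\star\|x)\leq f(x)-f(x^\star)\leq\dH(x,x^\star).
\end{equation}

For (ii), Lemma~\ref{lem:descent} and \eqref{eq:sandwich} give $\KL(x^\star\|x_\tau)\leq(\eta\gamma)^\tau R_0$.
Here $\lambda_\eta=1-\eta$ and $\Gamma\leq\alpha$, so Lemma~\ref{lem:basin} proves the claim.

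For (i), Lemma~\ref{lem:potential} gives
\[
\KL(x^\star\|x_t)=\E[\phi(u_t)]\leq\gamma^tV_1(u_0)\leq\gamma^tR_0.
\]
Here $\varepsilon_0=\mu(1-\gamma)^2/54$.
Let $\tau\geq0$ be the least integer with $\gamma^\tau R_0\leq\varepsilon_0$.
If $\tau=0$, then Lemma~\ref{lem:basin} gives $R_t\leq\sqrt{2/\mu}\,\gamma^tR_0$.
If $t\geq\tau\geq1$, then $\gamma^{\tau-1}R_0>\varepsilon_0$, and the same lemma gives $R_t\leq\gamma^{t-\tau}\leq\gamma^tR_0/(\gamma\varepsilon_0)$.
If $t<\tau$, then $\gamma^tR_0>\varepsilon_0$, and \eqref{eq:phi} gives $R_t\leq2+\E[\phi(u_t)]/\mu\leq3\gamma^tR_0/\varepsilon_0$.
In all cases $R_t\leq3\gamma^tR_0/(\gamma\varepsilon_0)$, which is the stated bound. \qed

\section{Discussions}

Augustin's iteration converges linearly on all instances exactly when $\abs{1-\alpha}<1$.
The threshold $\abs{1-\alpha}=1/2$ of Tsai et al.\ marks the onset of a transient whose worst-case length is proportional to the alphabet size.
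During this transient, errors pass from larger entries of $x^\star$ to smaller ones.

Two quantitative questions remain.
We have not optimized the factor $B^d$ in \eqref{eq:sharp}, and we do not know whether the factor $(1+R_0)^B$ is necessary there; it is absent from \eqref{eq:coarse}.
Our arguments concern the classical Augustin information.
They do not address its quantum versions or the R\'enyi measure of dependence that is also studied in \cite{Tsai2024}.

\begin{thebibliography}{99}

\bibitem{Augustin1978}
U.~Augustin.
\emph{Noisy Channels}.
Habilitation thesis, Universit\"at Erlangen-N\"urnberg, 1978.

\bibitem{Cheng2021}
H.-C.~Cheng and B.~Nakibo\u{g}lu.
On the existence of the Augustin mean.
In \emph{IEEE Information Theory Workshop}, 2021.

\bibitem{Cheung2018}
Y.~K.~Cheung, R.~Cole, and Y.~Tao.
Dynamics of distributed updating in Fisher markets.
In \emph{ACM Conf. Economics and Computation}, 2018. arXiv:1806.04746.

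\bibitem{Chu2026}
C.-N.~Chu and Y.-H.~Li.
Multiplicative gradient method for log-homogeneous optimization: A unified mirror-descent framework.
arXiv:2610.16335, 2026.

\bibitem{Chu2025}
C.-N.~Chu, W.-F.~Tseng, and Y.-H.~Li.
A linearly convergent algorithm for Petz-Augustin means with applications to computing Petz-Augustin capacity and equilibrium prices in Fisher markets.
arXiv:2502.06399, 2025.

\bibitem{Csiszar1995}
I.~Csisz\'ar.
Generalized cutoff rates and R\'enyi's information measures.
\emph{IEEE Trans. Inf. Theory}, 41(1):26--34, 1995.

\bibitem{Karakos2008}
D.~Karakos, S.~Khudanpur, and C.~E.~Priebe.
Computation of Csisz\'ar's mutual information of order $\alpha$.
In \emph{IEEE Int. Symp. Information Theory}, pages 2106--2110, 2008.

\bibitem{Lehmann2020}
T.~Lehmann, M.-K.~von Renesse, A.~Sambale, and A.~Uschmajew.
A note on overrelaxation in the Sinkhorn algorithm.
arXiv:2012.12562, 2020.

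\bibitem{Lemmens2012}
B.~Lemmens and R.~Nussbaum.
\emph{Nonlinear Perron--Frobenius Theory}.
Cambridge University Press, 2012.

\bibitem{Nakiboglu2019}
B.~Nakibo\u{g}lu.
The Augustin capacity and center.
\emph{Probl. Inf. Transm.}, 55(4):299--342, 2019.

\bibitem{Sontag1989}
E.~D.~Sontag.
Smooth stabilization implies coprime factorization.
\emph{IEEE Trans. Autom. Control}, 34(4):435--443, 1989.

\bibitem{Thibault2017}
A.~Thibault, L.~Chizat, C.~Dossal, and N.~Papadakis.
Overrelaxed Sinkhorn--Knopp algorithm for regularized optimal transport.
arXiv:1711.01851, 2017.

\bibitem{Tsai2024}
C.-E.~Tsai, G.-R.~Wang, H.-C.~Cheng, and Y.-H.~Li.
Linear convergence in Hilbert's projective metric for computing Augustin information and a R\'enyi information measure.
arXiv:2409.02640, 2024.

\bibitem{Wang2024}
G.-R.~Wang, C.-E.~Tsai, H.-C.~Cheng, and Y.-H.~Li.
Computing Augustin information via hybrid geodesically convex optimization.
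In \emph{IEEE Int. Symp. Information Theory}, 2024.

\end{thebibliography}

\appendix

\section{Omitted Proofs}\label{sec:omitted}

One identity is used repeatedly.
Let $(c,v)$ be either $(c_k(u),F_k(u))$ or $(c(u),F(u))$, and let $g$ be any vector.
Conditioning $\E_k[g/c]$ once on $p$ and once on $I$ gives
\begin{equation}\label{eq:adjoint}
\E_k\left[\frac{\E_k[g\mid p]}{c}\right]=\E_k[g\,e^{v-su}].
\qquad\text{In particular,}\quad
\E_k\left[\frac{h_k(u)}{c}\right]=\E_k[e^v].
\end{equation}

\subsection{Proof of Lemma~\ref{lem:potential}}

Write $h=h_k(u)$, $c=c_k(u)$, and $v=F_k(u)$.
The function $\theta^{-1}\log c_k(u)$ and its derivatives are locally bounded in $u$, uniformly in $p$.
Hence $V_k$ is finite and smooth.

\paragraph{Part (i).}
Only $\alpha>1$ needs an argument.
By concavity of the logarithm, $\log c\geq\theta\log h\geq-\gamma\theta\,\E_k[u\mid p]$, which gives the claim.

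\paragraph{Part (ii).}
We use $e^{\gamma a}-1\leq\gamma(e^a-1)$ in both cases.

Let $\alpha<1$.
Jensen's inequality gives $-\E_kv\leq-\gamma\E_ku+\E_k\log c$.
Since $c$ lies between $1$ and $h$, we have $(c-1)(h/c-1)\geq0$, and so $\log c\leq c-1\leq h-h/c$.
By \eqref{eq:adjoint},
\[
V_k(v)\leq\E_k[h/c-1-\gamma u+\log c]\leq\E_k[e^{\gamma u}-1-\gamma u]\leq\gamma V_k(u).
\]

Let $\alpha>1$, so that $s=-\gamma$.
By concavity of $a\mapsto a^\gamma$,
\[
c_k(v)\leq\bigl(1-\theta+\theta\,\E_k[e^{-v}\mid p]\bigr)^\gamma.
\]
Bounding the logarithm by its tangent at $c$, we get
\[
\frac{\log c_k(v)}{\gamma\theta}\leq\frac{\log c}{\theta}+\frac{\E_k[e^{-v}\mid p]-h}{c}.
\]
By \eqref{eq:adjoint}, the last fraction has $\E_k$-expectation $\E_k[e^{\gamma u}-e^v]$.
Therefore
\[
V_k(v)\leq\E_k\left[e^{\gamma u}-1+\frac{\log c}{\theta}\right]\leq\gamma V_k(u).
\]

\paragraph{Part (iii).}
Let $\norm{w}_\infty\leq1$.
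The second derivative of $V_k$ at $u$ in the direction $w$ is at most $\E_k[e^u]$ if $\alpha<1$.
If $\alpha>1$, then $(\log c)''\leq c''/c\leq\gamma^2\theta h/c$, so it is at most $\E_k[e^u]+\gamma\E_k[h/c]$.
By \eqref{eq:adjoint}, \eqref{eq:phi}, and parts (i) and (ii), both bounds are at most
\[
\E_k[e^u]+\E_k[e^v]\leq2(1+V_k(u))+2(1+V_k(v))\leq4(1+V_k(u)).
\]
Thus $g(r)\coloneqq V_k(u+rw)$ satisfies $g\geq0$ and $g''\leq4(1+g)$ on $\R$.

We claim that $Q\coloneqq(g')^2-8g-4g^2\leq0$.
This is a variant of the usual gradient bound for non-negative smooth functions.
By symmetry, it suffices to consider a point $r_1$ with $g'(r_1)>0$.
Let $(r_0,r_1]$ be the largest interval ending at $r_1$ on which $g'>0$.
On this interval $Q'=2g'(g''-4-4g)\leq0$, so $Q(r_1)\leq Q(r)\leq g'(r)^2$.
The infimum of $g'$ over the interval is zero: either $g'(r_0)=0$, or $r_0=-\infty$ and $g$ is bounded below.
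This proves the claim.

Wherever $g>0$, we obtain $\abs{(\sqrt g)'}\leq\sqrt{2+g}\leq2+\sqrt g$.
By continuity, $\log(2+\sqrt g)$ is $1$-Lipschitz on $\R$. \qed

\subsection{Proof of Lemma~\ref{lem:tracking}}

Choose $\rho\in(\sqrt\gamma,1)$ such that
\[
\gamma+\sigma<\rho,\qquad\text{where}\quad\sigma\coloneqq\sum_{j\geq1}\gamma^j(\rho^{-j}-1).
\]
This is possible because $\sigma\to0$ as $\rho\to1$.
Write
\[
\delta_t\coloneqq A\rho^t,\qquad h_t\coloneqq h_k(u_t),\qquad c_t\coloneqq c(u_t),\qquad X_t\coloneqq\E_k[e^{u_t}],
\]
where the subscripts now denote time and $k$ is fixed.
By \eqref{eq:input} and \eqref{eq:adjoint},
\begin{equation}\label{eq:basic}
c_t\leq e^{\delta_t}(1+\theta h_t),\qquad
X_{t+1}=\E_k\left[\frac{h_t}{c_t}\right]\leq e^{\delta_t}\,\E_k\left[\frac{h_t}{1-\theta+\theta h_t}\right].
\end{equation}
Also $\log X_0\leq A$ and $\log h_0\leq A$.
Since $\gamma<\rho$, any real sequence satisfies the following implication:
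\begin{equation}\label{eq:recursion}
y_0\leq A\ \text{ and }\ y_{t+1}\leq\gamma y_t+C(1+\delta_t)\ \text{ for all }t
\quad\Longrightarrow\quad y_t\leq C'(1+\delta_t),
\end{equation}
where $C'$ again depends only on $\alpha$.

Steps 1 and 2 prove, for $\alpha<1$ and $\alpha>1$ respectively, that
\begin{equation}\label{eq:moments}
\log X_t\leq C(1+\delta_t),\qquad\E_k\log(1+h_t)\leq C(1+\delta_t).
\end{equation}
Step 3 deduces the lemma while $\delta_t\geq1$, and Step 4 covers the remaining times.

\paragraph{Step 1: moment bounds for $\alpha<1$.}
We have $1-\theta+\theta h_t\geq\min\{1,h_t\}$ and $\E_kh_t=\E_k[e^{\gamma u_t}]\leq X_t^\gamma$.
So \eqref{eq:basic} gives $X_{t+1}\leq e^{\delta_t}(1+X_t^\gamma)$, and hence
\[
\log_+X_{t+1}\leq\gamma\log_+X_t+\delta_t+\log2.
\]
Now \eqref{eq:moments} follows from \eqref{eq:recursion} and $\E_k\log(1+h_t)\leq\log(1+X_t^\gamma)$.

\paragraph{Step 2: moment bounds for $\alpha>1$.}
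Define the following functions of $p$:
\[
\zeta_t\coloneqq\frac{\E_k[e^{-u_{t+1}}\mid p]}{c_t},\qquad G_t\coloneqq\frac{\log(1+\theta h_t)}{\theta}.
\]
By \eqref{eq:adjoint}, Jensen's inequality, and \eqref{eq:basic},
\begin{equation}\label{eq:zeta}
\E_k\zeta_t=\E_k[e^{\gamma u_t}]\leq X_t^\gamma,\qquad
h_{t+1}\leq(\zeta_tc_t)^\gamma\leq\bigl(\zeta_te^{\delta_t}(1+\theta h_t)\bigr)^\gamma.
\end{equation}
For every $h>0$,
\[
\frac{h}{1-\theta+\theta h}\leq1+\frac{h}{1+\theta h}\leq1+\frac{\log(1+\theta h)}{\theta}.
\]
For the first inequality, note that the left side is at most $1$ if $h\leq1$, and at most $1+(h-1)/(1+\theta(h-1))$ if $h>1$.
Hence \eqref{eq:basic} gives
\begin{equation}\label{eq:XG}
X_{t+1}\leq e^{\delta_t}(1+\E_kG_t).
\end{equation}

Let $a_t\coloneqq M(1+\delta_t)$, where $M\geq1$ will be chosen to depend only on $\alpha$.
We prove $\log X_t\leq a_t$ by induction.
It holds for $t=0$; assume it for all $t\leq n$.
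To control all the earlier $\zeta_t$ at once, put
\[
Y\coloneqq e^{\gamma a_n}\Bigl(1+\sum_{j=1}^n2^{-j}e^{-\gamma a_{n-j}}\zeta_{n-j}\Bigr).
\]
By \eqref{eq:zeta}, and since $a_t$ is decreasing,
\[
Y\geq1,\qquad\E_kY\leq2e^{\gamma a_n},\qquad\zeta_{n-j}\leq2^je^{a_{n-j}-a_n}Y\quad(1\leq j\leq n).
\]

Let $L\coloneqq\max\{1,\theta Y\}$ and $H_t\coloneqq\log_+(h_t/Y)$, so that $1+\theta h_t\leq2Le^{H_t}$.
For $t=n-j$ with $1\leq j\leq n$, \eqref{eq:zeta} and $Y^\gamma\leq Y$ give
\[
H_{t+1}\leq\gamma\bigl(H_t+a_t-a_n+\delta_t+(j+1)\log2+\log L\bigr).
\]
Here $a_t-a_n=M\delta_n(\rho^{-j}-1)$ and $\delta_t=\delta_n\rho^{-j}$.
Moreover, $\gamma^nH_0\leq\gamma^nA\leq\delta_n$.
Unrolling the recursion yields
\[
H_n\leq b+\frac{\gamma}{1-\gamma}\log L,\qquad b\coloneqq M\sigma\delta_n+C_0(1+\delta_n),
\]
where $C_0\geq1$ depends only on $\gamma$ and $\rho$, and not on $M$.
In other words,
\begin{equation}\label{eq:hbound}
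h_n\leq e^b\,Y L^{\gamma/(1-\gamma)}.
\end{equation}

If $\theta Y\leq1$, then $G_n\leq h_n\leq e^bY$.
Otherwise $\theta=L/Y$, and
\[
G_n\leq\frac YL\log\bigl(1+e^bL^{1/(1-\gamma)}\bigr)
\leq\frac YL\cdot\frac{1+b+\log L}{1-\gamma}
\leq\frac{e^bY}{1-\gamma}.
\]
Taking expectations over both cases gives
\begin{equation}\label{eq:Gbound}
\E_kG_n\leq\frac{2}{1-\gamma}\,e^{b+\gamma a_n}.
\end{equation}
By \eqref{eq:XG},
\[
\log X_{n+1}\leq\delta_n+\log\frac{3}{1-\gamma}+b+\gamma a_n
\leq\bigl((\gamma+\sigma)M+C_1\bigr)(1+\delta_n),
\]
where $C_1\coloneqq1+C_0+\log(3/(1-\gamma))$.
Take $M\coloneqq C_1/(\rho-\gamma-\sigma)$.
The right side then equals $\rho M(1+\delta_n)\leq a_{n+1}$, which closes the induction.

Thus \eqref{eq:hbound} and \eqref{eq:Gbound} hold for every $n$.
Since $L\leq Y$, \eqref{eq:hbound} and Jensen's inequality give
\[
\E_k\log(1+h_n)\leq\log2+b+\frac{\log\E_kY}{1-\gamma}\leq C(1+\delta_n).
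\]
This proves \eqref{eq:moments}.

\paragraph{Step 3: large errors.}
Let $\alpha$ be in either range.
By Jensen's inequality, the positive part of $u_{t+1}$ has $\E_k$-expectation at most $\log(1+X_{t+1})$.
By the definition of $F$, Jensen's inequality, and \eqref{eq:basic},
\[
-u_{t+1}(i)\leq\gamma\abs{u_t(i)}+\delta_t+\E[\log(1+h_t)\mid I=i],\qquad i\geq k.
\]
The right side is non-negative, so it bounds the negative part of $u_{t+1}(i)$.
By \eqref{eq:moments}, we get $\E_k\abs{u_{t+1}}\leq\gamma\E_k\abs{u_t}+C(1+\delta_t)$.
Then \eqref{eq:recursion} gives
\[
\E_k\abs{u_t}\leq C(1+\delta_t)\qquad\text{for all }t.
\]
This proves the lemma for those $t$ with $\delta_t\geq1$.

We also have $V_k(u_t)\leq X_t+\E_k\abs{u_t}$ if $\alpha<1$, and $V_k(u_t)\leq X_t+\gamma^{-1}\E_kG_t$ if $\alpha>1$.
By \eqref{eq:moments} and \eqref{eq:Gbound}, it follows that
\begin{equation}\label{eq:entry}
V_k(u_t)\leq C\qquad\text{whenever }\delta_t\leq1.
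\end{equation}

\paragraph{Step 4: small errors.}
Let $t_0$ be the first time with $\delta_{t_0}\leq1$, and put $W_t\coloneqq\sqrt{V_k(u_t)}$.
We claim that $W_{t_0}\leq C\delta_{t_0}$.
If $t_0>0$, then $\delta_{t_0}>\rho$, and the claim follows from \eqref{eq:entry}.
If $t_0=0$, then Lemma~\ref{lem:potential}(iii) and $V_k(0)=0$ give $W_0\leq2(e^A-1)\leq4A$.

For $t\geq t_0$, \eqref{eq:input} and parts (ii) and (iii) of Lemma~\ref{lem:potential} give $2+W_{t+1}\leq e^{\delta_t}(2+\sqrt\gamma\,W_t)$.
Hence
\[
W_{t+1}\leq e^{\delta_t}\sqrt\gamma\,W_t+4\delta_t.
\]
Since $\sum_{t\geq t_0}\delta_t\leq1/(1-\rho)$ and $\sqrt\gamma<\rho$, unrolling gives $W_t\leq C\delta_t$ for all $t\geq t_0$.
Finally, by \eqref{eq:phi}, Lemma~\ref{lem:potential}(i), and $\delta_t\leq1$,
\[
\E_k\abs{u_t}\leq W_t^2+\sqrt2\,W_t\leq C\delta_t.
\]
The lemma follows. \qed

\subsection{Proof of Lemma~\ref{lem:local}}

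The matrix $K$ in \eqref{eq:jacobian} is stochastic and self-adjoint on $L^2(m)$.
For every vector $w$,
\[
0\leq\langle w,Kw\rangle_{L^2(m)}=\E[\langle q,w\rangle^2]\leq\norm{w}_{L^2(m)}^2.
\]
Hence $J\coloneqq(1-\eta)\Id+\eta s(\Id-K)$ is self-adjoint with spectrum between $1-\eta$ and $1-\eta\alpha$.
Its norm on $L^2(m)$ is at most $\lambda_\eta$.
As $J$ maps constants to constants, the same bound holds for the standard deviation under $m$, which is the $L^2(m)$-distance to the constants.

At every point of the segment from $0$ to $u$, \eqref{eq:normal} gives
\[
e^{-\gamma\osc(u)}x^\star\leq m\leq e^{\gamma\osc(u)}x^\star.
\]
Along this segment, $J$ therefore has norm at most $\lambda_\eta e^{\gamma\osc(u)}$, both on $L^2(x^\star)$ and for the seminorm $\sd$.
Since $F(0)=0$, integration proves (i).

For (ii), let $\bar u$ be $u$ with its first $k-1$ entries set to zero.
Since $\min_iu(i)\leq0\leq\max_iu(i)$, we have $\osc(\bar u)\leq\osc(u)$.
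The same integration with $\eta=1$ gives
\[
\norm{F(\bar u)}_{L^2(x^\star)}\leq\gamma e^{\gamma\osc(u)}\norm{\bar u}_{L^2(x^\star)}.
\]
Discard the first $k-1$ entries on the left and divide by $\sqrt{\Pr(I\geq k)}$. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}

Put $u\coloneqq u_t$, $v\coloneqq F(u)$, and $w\coloneqq(1-\eta)u+\eta v$.
H\"older's inequality gives $\E[e^w]\leq1$, so $u_{t+1}\geq w$ entry-wise.
By \eqref{eq:normal} and Jensen's inequality, first for $a\mapsto a^{\eta\gamma}$ and then for the logarithm,
\begin{align*}
f(x_{t+1})-f(x^\star)
&\leq\gamma^{-1}\E\log\E[e^{-\gamma w}\mid p]
\leq\eta\,\E\log\E[e^{-w/\eta}\mid p]\\
&\leq\eta\,\E\log c(u)+\eta\log\E\left[\frac{\E[e^{-w/\eta}\mid p]}{c(u)}\right].
\end{align*}
The first term equals $\eta\gamma(f(x_t)-f(x^\star))$.
By \eqref{eq:adjoint}, the last expectation equals $\E[e^{(\alpha-1/\eta)u}]$.
This is at most $1$, because $\E[e^u]=1$ and $0\leq\alpha-1/\eta\leq1$. \qed

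\subsection{Proof of Lemma~\ref{lem:basin}}

Write $\lambda=\lambda_\eta$.
Every vector $u$ satisfies $2\sd(u)\leq\osc(u)\leq\sqrt{2/\mu}\,\sd(u)$.
Put $y_t\coloneqq\Gamma\sqrt{2/\mu}\,\sd(u_t)$.
Then $\Gamma R_t\leq y_t$, and Lemma~\ref{lem:local}(i) gives $y_{t+1}\leq\lambda e^{y_t}y_t$.

We have $\E[\phi(u_\tau)]\leq\varepsilon_0\leq\mu/3$.
The first inequality in \eqref{eq:phi} thus gives $\norm{u_\tau}_\infty\leq1$, and then $\E[u_\tau^2]\leq3\varepsilon_0$.
Hence $y_\tau\leq(1-\lambda)/3$.

We show by induction that $y_{\tau+n}\leq2\lambda^ny_\tau$.
If this holds for all smaller $n$, then $\sum_{j<n}y_{\tau+j}\leq2/3$, and so $y_{\tau+n}\leq e^{2/3}\lambda^ny_\tau\leq2\lambda^ny_\tau$.
Consequently $R_{\tau+n}\leq2\lambda^ny_\tau/\Gamma$.
The factor $2y_\tau/\Gamma$ is at most $1$ and at most $\sqrt{2/\mu}\,R_\tau$. \qed

\end{document}
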